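# Calmness of Nonsmooth Constraint Systems: a Short Proof via Supergradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Uderzo's exhauster condition for the calmness of a constraint system $f(p,x)\in C$, with $x$ in a Banach space and $C$ a prox-regular subset of a Hilbert space. The original assumptions on $f$ (pointwise calmness and scalar exhaustibility in $x$, partial calmness in $p$) and both original estimates are kept. The proof consists of one inequality, one separation and one descent sequence. With supergradients of the distance function in place of its derivative, it applies to any closed subset of a Banach space. The companion statement for convex sets in Banach spaces is shown to be false, and is proved under either of two additional differentiability assumptions.

*Keywords:* Calmness, strong slope, scalarized exhausters, Fréchet supergradient, prox-regular set

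*Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C48

## 1. Introduction

A basic question of variational analysis is how far the solutions of a perturbed problem may lie from those of the original one. Calmness asks that this distance be locally bounded by a multiple of the perturbation. Let $P$, $X$, $Y$ be metric spaces, let $C\subset Y$ be nonempty and closed, and let $f:P\times X\to Y$. The constraint system

$$(\mathcal{CS})\qquad f(p,x)\in C$$

has the solution mapping $S(p)=\{x\in X: f(p,x)\in C\}$. Throughout, a pair with $\bar x\in S(\bar p)$ is fixed, $\mathrm B(x,r)$ denotes a closed ball, $d_C=\operatorname{dist}(\cdot,C)$, and

$$g=f(\bar p,\cdot).$$

The mapping $S$ is *calm* at $(\bar p,\bar x)$ if, for some $\ell,\zeta>0$,

$$\operatorname{dist}(z,S(\bar p))\le \ell\, d(p,\bar p),\qquad \forall p\in \mathrm B(\bar p,\zeta),\ \forall z\in S(p)\cap \mathrm B(\bar x,\zeta).$$

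The infimum of such $\ell$ is denoted by $\operatorname{clm}S(\bar p,\bar x)$.

Uderzo [13] studied this property by means of Demyanov's exhausters [5]. His first main result, [13, Theorem 4.1], concerns a prox-regular set $C$ in a Hilbert space, and is the one reproved here. The only earlier proof known to me is the original. It combines a metric criterion obtained from Ekeland's principle, a comparison of slopes with Hadamard derivatives, a two-way duality lemma, and an exact chain rule giving an exhauster of $d_C\circ g$.

The present proof never computes a derivative or an exhauster of $d_C\circ g$. It rests on the observation that an upper first-order bound for $d_C$ is enough, and has two steps:

*Step 1:* a nonnegative continuous function whose slope stays above a positive constant off its zero set is driven to zero by taking nearly longest descent steps;

*Step 2:* a supergradient of $d_C$ transfers the slope bound for $d_C\circ g$ to a scalarization of $g$, and one separation then bounds the distance of every member of the exhauster from the origin.

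No variational principle and no lemma of [13] is invoked. Prox-regularity serves only to make the constant in the original statement well defined.

The ingredients have precedents. Step 1 is the known slope criterion for error bounds [9, 2, 8], of which a short derivation from Ekeland's principle is given in [3]. The sequence used below is a variant of the one in the usual proof of that principle [7]; continuity makes the nested sets of that proof unnecessary. The use of supergradients in optimality conditions and chain rules comes from [10, 11]. Related slope conditions for quasidifferentiable mappings appear in [6]. The contribution here is the short route to Uderzo's theorem, the extension it yields, and a correction of the convex case.

Section 2 carries out Step 1 and recovers [13, Theorem 2.1]. Section 3 carries out Step 2. Subsection 4.1 combines them. Subsection 4.2, which the main proof does not need, treats the second main result, [13, Theorem 4.4]. That statement cannot be proved at full strength, because it is false. A counterexample and two valid versions are given.

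## 2. Calmness by descent in metric spaces

The *strong slope* [4] of $\varphi:X\to\mathbb R$ at $x$ is

$$|\nabla\varphi|(x)=\limsup_{w\to x}\frac{\max\{\varphi(x)-\varphi(w),0\}}{d(w,x)},$$

with value $0$ at isolated points. If $\varphi$ is continuous at $\bar x$ and $\varphi(\bar x)=0$, its *strict outer slope* [8] is

$$\overline{|\nabla\varphi|}^{>}(\bar x)=\liminf_{x\to\bar x,\ \varphi(x)>0}|\nabla\varphi|(x).$$

In [13], lower limits of this kind also require $\varphi(x)\to0$, which is automatic by continuity. The conventions $\inf\varnothing=+\infty$ and $\ell/{+\infty}=0$ are in force.

A *subdistance functional* for $C$ is a continuous $\psi:Y\to[0,+\infty)$ such that $\psi(y)=0$ implies $y\in C$, and $\psi(y)\le d_C(y)$ whenever $d_C(y)\le\delta$, for some $\delta>0$. The basic example is $d_C$.

The mapping $f$ is *partially calm* at $(\bar p,\bar x)$ (in $p$, uniformly in $x$) if, for some $\ell>0$,

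$$d(f(p,x),f(\bar p,x))\le\ell\, d(p,\bar p)\qquad\text{for all }(p,x)\text{ near }(\bar p,\bar x).\tag{1}$$

The infimum of such $\ell$ is denoted by $\operatorname{clm}_pf(\bar p,\bar x)$.

**Theorem 2.1** ([13, Theorem 2.1]). *Let $\psi$ be a subdistance functional for $C$, and put $\varphi=\psi\circ g$. Suppose that:*

$(h_1)$ *$X$ is complete and $g$ is continuous near $\bar x$;*

$(h_2)$ *$f$ is partially calm at $(\bar p,\bar x)$;*

$(h_3)$ *$\sigma:=\overline{|\nabla\varphi|}^{>}(\bar x)>0$.*

*Then $S$ is calm at $(\bar p,\bar x)$, and $\operatorname{clm}S(\bar p,\bar x)\le\operatorname{clm}_pf(\bar p,\bar x)/\sigma$.*

**Proof.** Fix $\rho\in(0,\sigma)$. Take an open neighbourhood $V$ of $\bar x$ on which $\varphi$ is continuous and $|\nabla\varphi|>\rho$ wherever $\varphi>0$. Since $\varphi(\bar x)=0$, every $z$ close enough to $\bar x$ satisfies $\mathrm B(z,\varphi(z)/\rho)\subset V$. Fix such a $z$.

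Call $w\in X$ a *step from* $x$ if

$$\rho\, d(w,x)\le\varphi(x)-\varphi(w).$$

The point $x$ is a step from itself, and all steps from $x$ have length at most $\varphi(x)/\rho$. So, starting from $x_0=z$, one can choose a step $x_{n+1}$ from $x_n$ whose length is at least half the supremum of the lengths of such steps. By telescoping, $\sum_n d(x_{n+1},x_n)\le\varphi(z)/\rho$. Hence $x_n$ converges to some $x\in\mathrm B(z,\varphi(z)/\rho)\subset V$.

Suppose that $\varphi(x)>0$. Then $|\nabla\varphi|(x)>\rho$, so some $w\ne x$ satisfies $\rho\, d(w,x)<\varphi(x)-\varphi(w)$. By continuity at $x$, this $w$ is a step from $x_n$ for all large $n$. Thus $d(w,x_n)\le2d(x_{n+1},x_n)\to0$, contradicting $w\ne x$. Therefore $\varphi(x)=0$, and so $x\in S(\bar p)$.

Now let $\ell>\operatorname{clm}_pf(\bar p,\bar x)$. For $(p,z)$ near $(\bar p,\bar x)$ with $f(p,z)\in C$, the above argument and (1) give

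$$\rho\operatorname{dist}(z,S(\bar p))\le\varphi(z)\le d_C(g(z))\le d(f(\bar p,z),f(p,z))\le\ell\, d(p,\bar p).$$

It remains to let $\rho\uparrow\sigma$ and $\ell\downarrow\operatorname{clm}_pf(\bar p,\bar x)$. $\square$

## 3. Tools from nonsmooth analysis

From now on, $X$ and $Y$ are real Banach spaces and

$$\varphi=d_C\circ g.$$

### 3.1. Scalarized exhausters

Let $\mathcal{KC}_0(X^*)$ be the class of nonempty convex weak* compact subsets of $X^*$. For $E$ in this class, let $\varsigma(v,E)=\max_{x^*\in E}\langle x^*,v\rangle$. For $s\ge0$, one has

$$\varsigma(v,E)\ge-s\|v\|\quad\forall v\in X\qquad\Longrightarrow\qquad E\cap\mathrm B(\mathbf 0^*,s)\ne\varnothing.\tag{2}$$

Indeed, otherwise the Hahn–Banach theorem strictly separates $\mathbf 0^*$ from the convex weak* compact set $E+\mathrm B(\mathbf 0^*,s)$ by some $v\in X$, giving $\varsigma(v,E)+s\|v\|<0$.

In the terminology of [13], a *lower exhauster* of a positively homogeneous function $q$ is a family $\mathcal E\subset\mathcal{KC}_0(X^*)$ with $q=\inf_{E\in\mathcal E}\varsigma(\cdot,E)$. Its size is measured by

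$$|||\mathcal E|||=\sup_{E\in\mathcal E}\operatorname{dist}(\mathbf 0^*,E),$$

where the supremum of an empty set of nonnegative numbers is $0$.

The Hadamard lower derivative of $h:X\to\mathbb R$ is

$$h^\downarrow(x;v)=\liminf_{v'\to v,\ t\downarrow0}\frac{h(x+tv')-h(x)}{t}.$$

The upper derivative $h^\uparrow(x;v)$ is the corresponding upper limit. The mapping $g$ is *lower scalarly exhaustible from below* at $x$ if, for each $y^*\in Y^*$, the function $(y^*\circ g)^\downarrow(x;\cdot)$ has a lower exhauster $\mathcal E_*^\downarrow(g,x)(y^*)$. Using $(y^*\circ g)^\uparrow$ instead defines *upper* scalar exhaustibility from below and $\mathcal E_*^\uparrow(g,x)(y^*)$. Any choice of these families is allowed below.

### 3.2. Supergradients and the slope

A functional $y^*\in Y^*$ is a *Fréchet supergradient* of $d_C$ at $y$, written $y^*\in\widehat\partial^+d_C(y)$, if

$$d_C(y+k)\le d_C(y)+\langle y^*,k\rangle+o(\|k\|)\qquad(k\to\mathbf 0).$$

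The Fréchet derivative $\widehat{\mathrm D}d_C(y)$, when it exists, is a supergradient. The mapping $g$ is *calm* at $x$ if $\|g(w)-g(x)\|=O(\|w-x\|)$ as $w\to x$.

**Lemma 3.1.** *Let $g$ be calm at $x$ and let $y^*\in\widehat\partial^+d_C(g(x))$. If $E\in\mathcal{KC}_0(X^*)$ satisfies $\varsigma(\cdot,E)\ge(y^*\circ g)^\downarrow(x;\cdot)$, then*

$$\operatorname{dist}(\mathbf 0^*,E)\le|\nabla\varphi|(x).$$

**Proof.** Let $s>|\nabla\varphi|(x)$. For $w$ near $x$,

$$-s\|w-x\|\le\varphi(w)-\varphi(x)\le\langle y^*,g(w)-g(x)\rangle+o(\|w-x\|).$$

The first inequality is the definition of the slope. The second is that of a supergradient, with the remainder controlled by the calmness of $g$. Putting $w=x+tv'$, dividing by $t$ and taking the lower limit gives

$$-s\|v\|\le(y^*\circ g)^\downarrow(x;v)\le\varsigma(v,E),\qquad\forall v\in X.$$

By (2), $\operatorname{dist}(\mathbf 0^*,E)\le s$. $\square$

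## 4. Dual conditions for calmness

### 4.1. Closed sets and the prox-regular case

For $g$ lower scalarly exhaustible from below at each point near $\bar x$, define

$$\mathrm c^+=\liminf_{x\to\bar x,\ g(x)\notin C}\ \sup_{y^*\in\widehat\partial^+d_C(g(x))}|||\mathcal E_*^\downarrow(g,x)(y^*)|||.$$

**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces and let $C\subset Y$ be closed. Suppose that:*

$(h_1)$ *$g$ is calm and lower scalarly exhaustible from below at each point near $\bar x$;*

$(h_2)$ *$f$ is partially calm at $(\bar p,\bar x)$;*

$(h_3)$ *$\mathrm c^+>0$.*

*Then $\overline{|\nabla\varphi|}^{>}(\bar x)\ge\mathrm c^+$, the mapping $S$ is calm at $(\bar p,\bar x)$, and*

$$\operatorname{clm}S(\bar p,\bar x)\le\frac{\operatorname{clm}_pf(\bar p,\bar x)}{\mathrm c^+}.$$

**Proof.** Lemma 3.1 applies to every member of every exhauster in the definition of $\mathrm c^+$. Hence the supremum in that definition is at most $|\nabla\varphi|(x)$, which proves the first assertion. Being calm at each point near $\bar x$, the mapping $g$ is continuous there. Theorem 2.1 with $\psi=d_C$ gives the other assertions. $\square$

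Now let $Y$ be a Hilbert space. By [12, Theorem 1.3], $C$ is prox-regular at $\bar y\in C$ exactly when $d_C$ is continuously differentiable on $O\setminus C$ for some open neighbourhood $O$ of $\bar y$. If this holds at $g(\bar x)$, together with $(h_1)$, one can define Uderzo's constant

$$\mathrm c^\downarrow=\liminf_{x\to\bar x,\ g(x)\notin C}|||\mathcal E_*^\downarrow(g,x)(\widehat{\mathrm D}d_C(g(x)))|||.$$

As in [13], the existence of this derivative is a prerequisite for stating the result. Nothing else from [12] is used.

**Corollary 4.2** ([13, Theorem 4.1]). *Let $X$ be a Banach space, $Y$ a Hilbert space, and $C$ closed and prox-regular at $g(\bar x)$. Suppose that $(h_1)$ and $(h_2)$ of Theorem 4.1 hold and that $\mathrm c^\downarrow>0$. Then $\overline{|\nabla\varphi|}^{>}(\bar x)\ge\mathrm c^\downarrow$, the mapping $S$ is calm at $(\bar p,\bar x)$, and*

$$\operatorname{clm}S(\bar p,\bar x)\le\frac{\operatorname{clm}_pf(\bar p,\bar x)}{\mathrm c^\downarrow}.$$

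**Proof.** A derivative is a supergradient, so $\mathrm c^+\ge\mathrm c^\downarrow$. Apply Theorem 4.1. $\square$

**Remark 4.3.** $(r_1)$ For Fréchet differentiable $g$, the singleton exhausters $\{\{\widehat{\mathrm D}g(x)^*y^*\}\}$ give [13, Corollary 4.2].

$(r_2)$ In a Hilbert space, supergradients exist at every $y\notin C$, whatever the closed set $C$. This is a form of the classical concavity of $d_C^2-\|\cdot\|^2$ (see [1]). To verify it, take $c_n\in C$ with $t_n=\|y-c_n\|\to d_C(y)$, such that $u_n=(y-c_n)/t_n$ converges weakly to some $u$. Then

$$d_C(y+k)\le\|y+k-c_n\|\le\frac{t_n^2+\|y+k-c_n\|^2}{2t_n}=t_n+(u_n,k)+\frac{\|k\|^2}{2t_n}.$$

Letting $n\to\infty$ shows that $u\in\widehat\partial^+d_C(y)$. Thus, for Hilbert $Y$, the supremum defining $\mathrm c^+$ is over a nonempty set even without prox-regularity.

### 4.2. Convex sets in Banach spaces

Let $C$ be closed and convex. Let $\partial$ be the subdifferential of convex analysis, and put $\mathcal U(y,\eta)=\bigcup_{y'\in\mathrm B(y,\eta)}\partial d_C(y')$. For $g$ continuous and upper scalarly exhaustible from below at each point near $\bar x$, define

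$$\kappa(x)=\lim_{\eta\downarrow0}\ \inf_{y^*\in\mathcal U(g(x),\eta)}|||\mathcal E_*^\uparrow(g,x)(y^*)|||,\qquad \mathrm c^\uparrow=\liminf_{x\to\bar x,\ g(x)\notin C}\kappa(x).$$

Theorem 4.4 of [13] asserts that, in this setting, partial calmness of $f$ and $\mathrm c^\uparrow>0$ imply both $\overline{|\nabla\varphi|}^{>}(\bar x)\ge\mathrm c^\uparrow$ and the calmness of $S$. Its proof selects a descent direction for each $y^*$, and then uses that direction for all $y^*$ at once. Both conclusions can fail.

**Example 4.4.** Let $P=X=\mathbb R$ and $\bar p=\bar x=0$. Let $Y=\mathbb R^2$ carry the maximum norm and let $C=\mathbb R^2_-$, so that $d_C(y)=\max\{y_1,y_2,0\}$. For $i=1,2$, put

$$A_i=\{0\}\cup\bigcup_{n\in i+2\mathbb Z}\{x:\ 2^n\le|x|\le2^{n+1}\},\qquad d_i=\operatorname{dist}(\cdot,A_i).$$

These closed sets cover $\mathbb R$ and meet in $K=\{0\}\cup\{\pm2^n:n\in\mathbb Z\}$. Define

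$$g_1(x)=x^2+d_1(x)-3d_2(x),\qquad g_2(x)=x^2+d_2(x)-3d_1(x),$$

and $f(p,x)=(g_1(x)-p,\ g_2(x)-p)$. At each point one of the $d_i$ vanishes, so

$$\varphi(x)=\max\{g_1(x),g_2(x)\}=x^2+\operatorname{dist}(x,K).$$

*The hypotheses hold.* Inequality (1) holds with $\ell=1$. Since $g$ is locally Lipschitz, each $q=(y^*\circ g)^\uparrow(x;\cdot)$ is a finite positively homogeneous function on $\mathbb R$. It is therefore the maximum or the minimum of two linear functions, and has a lower exhauster. Any such exhauster $\mathcal E$ satisfies

$$|||\mathcal E|||\ge-\min\{q(1),q(-1)\},\tag{3}$$

because $\varsigma(\pm1,E)\ge-\operatorname{dist}(0,E)$ for every $E\in\mathcal E$.

Fix $x\ne0$ and take $\eta$ small. Both $g_i$ have one-sided derivatives at $x$. There are two cases.

- If $x\notin K$, then $g_1(x)\ne g_2(x)$. The set $\mathcal U(g(x),\eta)$ consists of one coordinate functional $y^*$, and $y^*\circ g=\varphi$ near $x$. In the direction of a nearest point of $K$, the derivative of $\varphi$ is at most $-1+2|x|$. By (3), $\kappa(x)\ge1-2|x|$.

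- If $x\in K$, then $d_1$ grows with unit rate on one side of $x$ and vanishes on the other, while $d_2$ does the opposite. Hence $g_i'(x;1)+g_i'(x;-1)=-2$ for $i=1,2$. Every $y^*\in\mathcal U(g(x),\eta)$ has the form $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, so $q(1)+q(-1)=-2$. By (3), $\kappa(x)\ge1$.

Thus $\mathrm c^\uparrow\ge1$ for every choice of exhausters.

*The conclusions fail.* For $n\ge2$, the point $2^{-n}$ is a local minimizer of $\varphi$ with value $4^{-n}>0$. Hence $\overline{|\nabla\varphi|}^{>}(0)=0$. Moreover, $S(p)=\{x:\varphi(x)\le p\}$, so $S(0)=\{0\}$ and $2^{-n}\in S(4^{-n})$. Since $2^{-n}/4^{-n}\to\infty$, the mapping $S$ is not calm at $(0,0)$.

The assertion becomes true if one of the two factors in $d_C\circ g$ is differentiable, with $g$ calm in either case. Case (b) below recovers the calmness estimate of [13, Corollary 4.5].

**Proposition 4.5.** *Let $C$ be closed and convex, let $f$ be partially calm at $(\bar p,\bar x)$, let $g$ be upper scalarly exhaustible from below at each point near $\bar x$, and let $\mathrm c^\uparrow>0$. Suppose in addition that either:*

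(a) *$g$ is calm at each point near $\bar x$, and $d_C$ is Fréchet differentiable at the points of $Y\setminus C$ near $g(\bar x)$; or*

(b) *$g$ is Fréchet differentiable at each point near $\bar x$.*

*Then $\overline{|\nabla\varphi|}^{>}(\bar x)\ge\mathrm c^\uparrow$, the mapping $S$ is calm at $(\bar p,\bar x)$, and $\operatorname{clm}S(\bar p,\bar x)\le\operatorname{clm}_pf(\bar p,\bar x)/\mathrm c^\uparrow$.*

**Proof.** By Theorem 2.1, it suffices to show that $\kappa(x)\le|\nabla\varphi|(x)$ for $x$ near $\bar x$ with $y=g(x)\notin C$. Note that $\partial d_C(y)\subset\mathcal U(y,\eta)$ for every $\eta>0$.

In case (a), take $y^*=\widehat{\mathrm D}d_C(y)\in\partial d_C(y)$. The upper derivative dominates the lower one, so Lemma 3.1 applies to every $E\in\mathcal E_*^\uparrow(g,x)(y^*)$.

In case (b), let $\Lambda=\widehat{\mathrm D}g(x)$ and $s>|\nabla\varphi|(x)$. Since $d_C$ is Lipschitz, $\varphi(x+tv)=d_C(y+t\Lambda v)+o(t)$. The formula for the directional derivative of a continuous convex function then gives

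$$-s\|v\|\le\varphi'(x;v)=\max_{y^*\in\partial d_C(y)}\langle y^*,\Lambda v\rangle=\varsigma(v,\Lambda^*\partial d_C(y)),\qquad\forall v\in X.$$

The set $\Lambda^*\partial d_C(y)$ belongs to $\mathcal{KC}_0(X^*)$, so (2) provides $y^*\in\partial d_C(y)$ with $\|\Lambda^*y^*\|\le s$. Every $E\in\mathcal E_*^\uparrow(g,x)(y^*)$ satisfies $\varsigma(v,E)\ge\langle\Lambda^*y^*,v\rangle\ge-s\|v\|$ for all $v$. Applying (2) again yields $\kappa(x)\le s$. $\square$
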